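# Ekeland points and the determination of convex vector-valued maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a vector-valued objective map can be recovered from the location of its Ekeland points. The ordering cone is closed, pointed and solid. The maps are cone-convex, locally Lipschitz and lower bounded in a weak sense. On a closed convex subset of a uniformly convex Banach space, we prove that two such maps coincide if they have the same Ekeland points for all interior directions and agree on the Ekeland set of one arbitrarily small perturbation. For Lipschitz maps on bounded sets, the recovery is Lipschitz stable. Unlike its scalar counterpart, this determination property depends on the geometry of the domain: for $C^1$ maps from a Banach space into finite-dimensional spaces, it holds if and only if the dual norm is smooth. On a Hilbert space, the Ekeland points alone determine a map up to a constant, provided that the maps compared are cone-bounded and $C^1$ near one Ekeland set, and that the weakly efficient set has empty interior. We also obtain a version for set-valued maps with compact convex values, using two-sided set perturbations.

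## 1. Introduction

Let $u$ be a lower semicontinuous function, bounded below, on a complete metric space. Ekeland's variational principle [7] (briefly, EVP) provides, for every $\gamma>0$, a point $\hat x$ which strictly minimizes $u+\gamma d(\cdot,\hat x)$. For maps with values in an ordered linear space, $\gamma$ may be replaced by a vector of the ordering cone (see Tammer [16]) or by a convex subset of the cone (Bednarczuk and Zagrodny [1]). Set-valued objective maps were treated by Ha [9] and by Liu and Ng [12]. Qiu [14] derived these versions from a pre-order principle, and further extensions are given in [10, 15]. These theorems assert that certain sets, the sets of Ekeland points, are nonempty. They do not say what these sets reveal about the objective map.

For scalar functions this question has been answered. Knowing the Ekeland points for every $\gamma$ determines the global slope of $u$. Boulmezaoud, Cieutat and Daniilidis [2] discovered that the slope determines a smooth convex function on a Hilbert space up to a constant, under a lower boundedness assumption. Pérez-Aros, Salas and Vilches [13] removed the smoothness. Thibault and Zagrodny [17] treated arbitrary Banach spaces. Metric versions are found in [5, 6, 17], and a stability estimate in [4].

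For a vector-valued map $f$, the Ekeland points record only those moves which improve all the objectives simultaneously. The steepest descent of a scalarization $\lambda\circ f$ often makes some objective worse, so the scalar theorems cannot be applied directly. Moreover, the comparison principle behind the scalar theorems fails for two convex objectives on the Euclidean plane (Example 3.1). We know of no earlier determination theorem from these data.

In this paper we prove such theorems for cone-convex, locally Lipschitz, lower bounded maps, the cone being closed, pointed and solid. If the domain space is uniformly convex, a map is determined by its Ekeland points together with its values on one Ekeland set, however small the corresponding perturbation (Theorem 3.1). Nonsmooth maps, convex constraints and infinitely many objectives are allowed. Some rotundity is indispensable. For unconstrained $C^1$ maps with finite-dimensional values, the determination property is equivalent to smoothness of the dual norm (Theorem 4.1). On a Hilbert space no values need be prescribed, if the maps are cone-bounded and $C^1$ near one Ekeland set and the weakly efficient set has empty interior (Theorem 5.1).

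From the scalar theory [5, 6, 17] we take the idea of descending along one function while watching its difference from the other. Two further ingredients are needed. First, by rotundity, the Ekeland points reveal the slopes of a small family of scalarizations. This family depends on the point, but it is large enough to separate values. Second, whenever we are forced to change the scalarization, the rate of common descent has dropped by a fixed factor. Hence only finitely many changes occur. Each stage of the descent is carried out by the pre-order principle of [14].

Section 2 contains the definitions and two consequences of the pre-order principle. Section 3 gives the main theorem and its stable form. Section 4 characterizes the spaces in which determination holds, and Section 5 removes the prescribed values. Section 6 deals with set-valued maps.

## 2. Ekeland points and the pre-order principle

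Throughout, $X$ is a real Banach space with closed unit ball $B_X$, and $C\subset X$ is a nonempty closed convex set. We write $B(x,r)$ for closed balls. A real Banach space $Y\ne\{0\}$ is ordered by a closed pointed convex cone $D$, so that $y\le y'$ means $y'-y\in D$. We fix $k_0\in\operatorname{int}D$ and put
$$\Lambda=\{\lambda\in Y^*:\ \lambda\ge0\text{ on }D,\ \lambda(k_0)=1\},$$
$$\xi(y)=\max_{\lambda\in\Lambda}\lambda(y),\qquad |y|=\max_{\lambda\in\Lambda}|\lambda(y)|.$$
The set $\Lambda$ is convex and weak$^*$ compact. The Gerstewitz function $\xi$ is monotone and satisfies $\xi(y+tk_0)=\xi(y)+t$. The function $|\cdot|$ is a norm, and $|y|\le t$ iff $-tk_0\le y\le tk_0$. Lipschitz constants of $Y$-valued maps refer to this norm. We abbreviate $\lambda\circ f$ and $\xi\circ f$ to $\lambda f$ and $\xi f$.

Every nonempty relatively norm-open set $V\subset\Lambda$ separates the points of $Y$. Indeed, if $\lambda\in V$ and $\mu\in\Lambda$, then $(1-t)\lambda+t\mu\in V$ for small $t>0$.

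**Definition 2.1.** A map $f:C\to Y$ is called *admissible* if it is locally Lipschitz, $\inf_C\xi f>-\infty$, and it is $D$-convex, that is,
$$f((1-t)x+tx')\le(1-t)f(x)+tf(x'),\qquad x,x'\in C,\ 0\le t\le1.$$

A continuous $D$-convex map on the whole of $X$ is locally Lipschitz, because the convex functions $\lambda f$, $\lambda\in\Lambda$, are locally uniformly bounded. The map $f$ is *$D$-bounded* if $f(C)$ lies in the sum of a bounded set and $D$. In that case $\xi f$ and all the functions $\lambda f$ are bounded below.

**Definition 2.2.** For $f:C\to Y$ and $k\in\operatorname{int}D$, the *Ekeland set* is
$$E_f(k)=\{x\in C:\ f(x')+\|x'-x\|k\not\le f(x)\ \text{ for all }x'\in C\setminus\{x\}\}.$$
Two maps $f,g$ have *the same Ekeland points* if $E_f(k)=E_g(k)$ for all $k$ in some dense subset of $\operatorname{int}D$.

For a single-valued map and a perturbation set $H\subset\operatorname{int}D$, conclusion (b) of [14, Theorem 4.2] with $\gamma=1$ says that $\hat x\in\bigcap_{k\in H}E_f(k)$.

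With the convention $\sup\emptyset=0$, define for $x\in C$ and $\lambda\in\Lambda$
$$\Delta_f(x)=\{k\in\operatorname{int}D:\ x\notin E_f(k)\},$$
$$\sigma_f(x)=\sup\{t>0:\ tk_0\in\Delta_f(x)\},\qquad h_f(x,\lambda)=\sup\{\lambda(k):\ k\in\Delta_f(x)\},$$
$$s_f(x,\lambda)=\sup_{x'\in C\setminus\{x\}}\frac{(\lambda f(x)-\lambda f(x'))^+}{\|x-x'\|}.$$
Thus $s_f(\cdot,\lambda)$ is the slope of $\lambda f$. It is lower semicontinuous when $f$ is admissible. If $k\in\Delta_f(x)$, $k'\in\operatorname{int}D$ and $k'\le k$, then $k'\in\Delta_f(x)$. Consequently
$$\{\sigma_f<\epsilon\}\subset E_f(\epsilon k_0)\subset\{\sigma_f\le\epsilon\}.\tag{2.1}$$
As $\epsilon\downarrow0$, these sets decrease to the weakly efficient set $W_f=\{\sigma_f=0\}$.

If $f,g$ have the same Ekeland points, then $\sigma_f=\sigma_g$ and $h_f=h_g$. To see this, let $k\in\Delta_f(x)$ and $0<t<1$. The nonempty open set $(tk+\operatorname{int}D)\cap(k-\operatorname{int}D)$ meets the dense set of Definition 2.2. Hence $tk\in\Delta_g(x)$, and the assertion follows by symmetry.

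For admissible $f$, let $R_f(x)$ be the set of pairs $(v,k)\in B_X\times Y$ such that, for some $r>0$,
$$x+rv\in C\quad\text{and}\quad f(x+rv)+rk\le f(x).$$
By convexity, these relations persist for all smaller $r>0$.

**Lemma 2.1.** *Let $f$ be admissible and $L$-Lipschitz near $x\in C$. Then:*

*(i) $R_f(x)$ is convex, and its projection $T$ on $Y$ satisfies $T\cap\operatorname{int}D=\Delta_f(x)$ and $\sup\lambda(T)=s_f(x,\lambda)$ for $\lambda\in\Lambda$.*

*(ii) If $(v,k)\in R_f(x)$, then $\lambda(k)\le s_f(x,\lambda)\|v\|$. If also $k\in\operatorname{int}D$, then $\lambda(k)\le h_f(x,\lambda)\|v\|$.*

*(iii) $\sigma_f(x)\le h_f(x,\lambda)\le s_f(x,\lambda)\le L$ for all $\lambda\in\Lambda$, and the first three numbers are equal for some $\lambda\in\Lambda$.*

**Proof.** Convexity follows by using a common small $r$ for two pairs. If $(0,k)\in R_f(x)$, then $k\le0$. If $(v,k)\in R_f(x)$ and $v\ne0$, then $(v,k)/\|v\|\in R_f(x)$. These observations and the definitions give (i), (ii) and the inequalities in (iii).

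The convex set $T$ contains $0$ and misses the open convex set $\sigma_f(x)k_0+\operatorname{int}D$. A separating functional is nonnegative on $D$, so it can be normalized to belong to $\Lambda$. For this functional, $s_f(x,\lambda)\le\sigma_f(x)$. □

We use the following special case of the pre-order principle [14, Theorem 2.1]; see also [3].

**Lemma 2.2.** *Let $\preceq$ be a reflexive transitive relation on $C$ whose sections $S(x)=\{x':x'\preceq x\}$ are closed. Suppose that $\eta:C\to\mathbb R$ is bounded below, that $a>0$, and that*
$$a\|x-x'\|\le\eta(x)-\eta(x')\quad\text{whenever }x'\preceq x.$$
*Then for every $x_0\in C$ there exists $x_1\in S(x_0)$ with $S(x_1)=\{x_1\}$.*

Conditions (A) and (B) of [14] are immediate here. Condition (C) holds because a decreasing sequence is Cauchy and its limit belongs to the section of each of its terms. Taking $\eta=\xi f$, we see that every Ekeland set of an admissible map is nonempty.

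For the rest of this section, fix $\epsilon>0$ and admissible maps $f,g$. We write
$$x'\preceq_fx\quad\Longleftrightarrow\quad f(x')+\tfrac\epsilon2\|x'-x\|k_0\le f(x),$$
and put
$$w=g-f,\qquad M=\{x\in C:\ w(x)\ne0\},$$
$$P(x_0)=\{x\in M:\ x\preceq_fx_0\ \text{ or }\ x\preceq_gx_0\}.$$
This notation is also used in Sections 3–5. The next lemma carries a discrepancy between $f$ and $g$ downwards.

**Lemma 2.3.** *Let $\lambda\in\Lambda$, $\kappa>0$ and $x_0\in C$, and let $\chi:C\to\mathbb R$ be lower semicontinuous. Then there exists $x_1\in C$ such that*

*(a) $x_1\preceq_fx_0$, $\chi(x_1)\le\chi(x_0)$ and*
$$\lambda w(x_1)\ge\lambda w(x_0)-\kappa\big(\xi f(x_0)-\inf_C\xi f\big);$$

*(b) every $x'\ne x_1$ with $x'\preceq_fx_1$ and $\chi(x')\le\chi(x_1)$ satisfies*
$$\lambda f(x_1)-\lambda f(x')<\big(s_g(x_1,\lambda)-\kappa\epsilon/2\big)\|x'-x_1\|.$$

**Proof.** Put $\eta=\xi f$. Define $x'\preceq x$ by the three conditions
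$$x'\preceq_fx,\qquad\chi(x')\le\chi(x),\qquad(\lambda w-\kappa\eta)(x')\ge(\lambda w-\kappa\eta)(x).$$
Lemma 2.2 applies with $a=\epsilon/2$. It gives a minimal point $x_1\preceq x_0$, which satisfies (a).

Suppose that the inequality in (b) fails for some $x'$. Since $\lambda g(x_1)-\lambda g(x')\le s_g(x_1,\lambda)\|x'-x_1\|$, we obtain
$$\lambda w(x')-\lambda w(x_1)\ge-\tfrac{\kappa\epsilon}2\|x'-x_1\|\ge-\kappa(\eta(x_1)-\eta(x')).$$
Thus $x'\preceq x_1$, contrary to minimality. □

The second lemma finds a place where descents inside $M$ are short for both maps.

**Lemma 2.4.** *Suppose that $\sigma_f=\sigma_g$ and $M\ne\emptyset$. Then there exist $\bar x\in\operatorname{cl}M$, $\rho>0$ and $L\ge\epsilon$ such that*

*(a) $f$ and $g$ are $L$-Lipschitz on $C\cap B(\bar x,2\rho)$;*

*(b) if $x_0\in M\cap B(\bar x,\rho)$ and $x\in P(x_0)$, then $\|x-\bar x\|\le A\|x_0-\bar x\|$, where $A=2+4L/\epsilon$;*

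*(c) if $\sigma_f(\bar x)>\epsilon/4$, then $\bar x$ lies in the closure of a relatively open subset of $C$ on which $f=g$.*

**Proof.** The scalar EVP on $\operatorname{cl}M$ gives $\bar x\in\operatorname{cl}M$ such that
$$\xi f(x)+\tfrac\epsilon4\|x-\bar x\|\ge\xi f(\bar x),\qquad x\in\operatorname{cl}M.$$
Hence the set
$$U_f=\{x\in C:\ f(\bar x)-f(x)-\tfrac\epsilon4\|x-\bar x\|k_0\in\operatorname{int}D\}$$
misses $M$. It is convex and relatively open, and it is nonempty exactly when $\sigma_f(\bar x)>\epsilon/4$. Define $U_g$ in the same way, with the same $\bar x$.

We claim that $U_f=U_g$. If $U_f$ is empty, so is $U_g$. Otherwise, by convexity, $U_f$ contains the segment $(\bar x,x]$ for each of its points $x$. So $\bar x\in\operatorname{cl}U_f$, which also proves (c). Since $f=g$ on $\operatorname{cl}U_f$, we have $U_g\cap\operatorname{cl}U_f=U_f$. Thus $U_f$ is a nonempty, relatively open and closed subset of the connected set $U_g$. The claim follows, and so $U_g$ misses $M$ as well.

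Choose $\rho$ and $L$ satisfying (a). Let $x_0,x$ be as in (b), and put $a=\|x_0-\bar x\|$ and $b=\|x-\bar x\|$. If $x\preceq_fx_0$, then
$$f(\bar x)-f(x)\ge\big(\tfrac\epsilon2(b-a)-La\big)k_0.$$
As $x\notin U_f$, it follows that $\frac\epsilon2(b-a)-La\le\frac\epsilon4b$, that is, $b\le Aa$. If $x\preceq_gx_0$, use $U_g$ instead. □

## 3. Determination in uniformly convex spaces

In the next two lemmas $X$ is uniformly convex and $0<\epsilon\le L$. Choose $\delta\in(0,1)$, depending only on $X$ and $L/\epsilon$, such that
$$u,v\in B_X,\quad\Big\|\frac{u+v}2\Big\|\ge\frac1{1+2\delta}\quad\Longrightarrow\quad\|u-v\|\le\frac\epsilon{4L}.\tag{3.1}$$
We first identify scalarizations whose slopes can be read from the Ekeland sets.

**Lemma 3.1.** *Let $f$ be admissible and $L$-Lipschitz near $x\in C$. Let $\lambda\in\Lambda$, and suppose that*
$$\sigma_f(x)\ge\epsilon,\qquad h_f(x,\lambda)\le(1+\delta)\sigma_f(x).$$
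*Then*

*(a) $s_f(x,\lambda)=h_f(x,\lambda)$;*

*(b) for every $\alpha>0$ there exists $x'\in C\setminus\{x\}$ such that $x'\preceq_fx$, $s_f(x',\lambda)\le s_f(x,\lambda)$ and*
$$\lambda f(x)-\lambda f(x')\ge(h_f(x,\lambda)-\alpha)\|x-x'\|.$$

**Proof.** Write $\sigma,h,s$ for the three quantities at $x$. Choose $t$ and $v^*$ such that
$$\max\Big\{\frac{3\epsilon}4,\frac h{1+2\delta}\Big\}<t<\sigma,\qquad(v^*,tk_0)\in R_f(x).$$
Take $r_0>0$ so small that $f$ is $L$-Lipschitz on $C\cap B(x,r_0)$ and the relations defining $(v^*,tk_0)\in R_f(x)$ hold for $0<r\le r_0$.

Consider $(v,k)\in R_f(x)$ with $\lambda(k)\ge t$, and assume that $k\in D$ or that $s=h$. Apply Lemma 2.1(ii) to the midpoint of $(v,k)$ and $(v^*,tk_0)$. In either case we get $t\le h\|(v+v^*)/2\|$. By (3.1), $\|v-v^*\|\le\epsilon/(4L)$. Therefore, whenever $0<r\le r_0$ and $x+rv\in C$,
$$f(x+rv)\le f(x+rv^*)+\tfrac\epsilon4rk_0\le f(x)-\tfrac\epsilon2rk_0.\tag{3.2}$$

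(a) Take $k\in\Delta_f(x)$ with $\lambda(k)\ge t$, and $v$ with $(v,k)\in R_f(x)$. Let $(u,l)\in R_f(x)$ be arbitrary. For small $r>0$, put
$$k'=\frac{f(x)-f(x+rv)}r,\qquad l'=\frac{f(x)-f(x+ru)}r.$$
Then $k'\ge k$, $l'\ge l$ and $l'\ge-Lk_0$. By (3.2), also $k'\ge\frac\epsilon2k_0$. With $\tau=\epsilon/(4L)\le1/4$, we have
$$(1-\tau)k'+\tau l'\ge\tfrac\epsilon8k_0.$$
By Lemma 2.1(i), this vector belongs to $\Delta_f(x)$. Hence $(1-\tau)\lambda(k)+\tau\lambda(l)\le h$. Letting $\lambda(k)\to h$ gives $\lambda(l)\le h$. Thus $s=h$.

(b) Since $X$ is reflexive, $\lambda f$ attains its minimum on $C\cap B(x,r)$ at some point $x'=x+rv$. By (a), for sufficiently small $r\le r_0$,
$$\lambda f(x)-\lambda f(x')\ge r\max\{t,h-\alpha\}.$$
This shows that $x'\ne x$ and gives the last inequality of (b). Applying (3.2) to the pair $(v,(f(x)-f(x'))/r)$ gives $x'\preceq_fx$.

Finally, let $z\in C$ with $\lambda f(z)<\lambda f(x')$. Then $\ell=\|z-x\|>r$. Comparing $x'$ with $x+(r/\ell)(z-x)$ and using convexity, we find
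$$\lambda f(x')-\lambda f(z)\le(1-r/\ell)(\lambda f(x)-\lambda f(z))\le(\ell-r)s\le s\|z-x'\|.$$
Hence $s_f(x',\lambda)\le s$. □

Put
$$\theta=\frac{\delta\epsilon}{4L},\qquad q=\frac{1+3\delta/4}{1+\delta}<1.$$
The following lemma describes one stage of the descent. It allows an error $\beta$ in the data.

**Lemma 3.2.** *Let $f,g$ be admissible, with $|h_f-h_g|\le\beta\le\delta\epsilon/4$ on $C\times\Lambda$. Put $\sigma=\min\{\sigma_f,\sigma_g\}$. Let $x_0\in C$ and*
$$\Omega=\max\{\xi f(x_0)-\inf_C\xi f,\ \xi g(x_0)-\inf_C\xi g\}.$$
*Suppose that $\sigma(x_0)\ge\epsilon$, that $\theta|w(x_0)|>8\beta\Omega/\epsilon$, and that $f,g$ are $L$-Lipschitz near every point of $P(x_0)$. Then there exists $x_1\in P(x_0)$ such that*

*(a) $|w(x_1)|\ge\frac\theta4|w(x_0)|$;*

*(b) $\sigma(x_1)<\max\{\epsilon,q\sigma(x_0)\}$.*

**Proof.** Note that $x_0\in P(x_0)$. Put $h=\max\{h_f,h_g\}$, which is convex in $\lambda$. By Lemma 2.1(iii), there is $\lambda^*\in\Lambda$ with $h(x_0,\lambda^*)\le\sigma(x_0)+\beta$. Choose $\mu\in\Lambda$ with $|\mu w(x_0)|=|w(x_0)|$, and put $\lambda'=(1-\theta)\lambda^*+\theta\mu$. Both $\lambda=\lambda^*$ and $\lambda=\lambda'$ satisfy
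$$h(x_0,\lambda)\le\sigma(x_0)+\beta+\theta L\le(1+\delta/2)\sigma(x_0).\tag{3.3}$$
Since $\theta\mu=\lambda'-(1-\theta)\lambda^*$, one of them satisfies $|\lambda w(x_0)|\ge\frac\theta2|w(x_0)|$. Fix this $\lambda$. The lemma is symmetric in $f$ and $g$, so we may assume that $\lambda w(x_0)>0$.

Choose $\kappa>2\beta/\epsilon$ with $\kappa\Omega\le\frac\theta4|w(x_0)|$. Apply Lemma 2.3 with $\chi=s_f(\cdot,\lambda)$. The resulting point satisfies $\lambda w(x_1)\ge\frac\theta4|w(x_0)|$. Hence $x_1\in P(x_0)$ and (a) holds. By (3.3) and Lemma 3.1(a) at $x_0$,
$$s_f(x_1,\lambda)\le s_f(x_0,\lambda)\le(1+\delta/2)\sigma(x_0).$$

Suppose that (b) fails. Then $\sigma(x_1)\ge\epsilon$ and
$$h(x_1,\lambda)\le s_f(x_1,\lambda)+\beta\le(1+3\delta/4)\sigma(x_0)\le(1+\delta)\sigma(x_1).$$
So Lemma 3.1 applies to both maps at $x_1$. Part (a) for $g$ gives
$$s_g(x_1,\lambda)=h_g(x_1,\lambda)\le h_f(x_1,\lambda)+\beta.$$
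Part (b) for $f$, with $\alpha=\kappa\epsilon/2-\beta$, now produces a point which contradicts Lemma 2.3(b). □

**Theorem 3.1.** *Let $X$ be uniformly convex and let $f,g:C\to Y$ be admissible. Suppose that*

*(i) $f$ and $g$ have the same Ekeland points;*

*(ii) $f=g$ on $E_f(\epsilon k_0)$ for some $\epsilon>0$.*

*Then $f=g$ on $C$.*

**Proof.** Suppose that $M\ne\emptyset$, and write $\sigma=\sigma_f=\sigma_g$. By (ii) and (2.1), $\sigma\ge\epsilon$ on $M$. Take $\bar x,\rho,L,A$ from Lemma 2.4, and let $q$ correspond to $\epsilon$ and $L$. Choose $n\ge1$ with $q^nL\le\epsilon$. Then choose $x_0\in M$ with $\|x_0-\bar x\|\le\rho A^{-n}$.

Suppose that $j<n$ and that $x_j\in M$ satisfies $\|x_j-\bar x\|\le\rho A^{j-n}$. By Lemma 2.4(b),
$$P(x_j)\subset B(\bar x,\rho A^{j+1-n})\subset B(\bar x,\rho).$$
So Lemma 3.2 applies with $\beta=0$ and gives $x_{j+1}\in P(x_j)$. Since $\sigma(x_{j+1})\ge\epsilon$, conclusion (b) yields $\sigma(x_{j+1})<q\sigma(x_j)$.

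After $n$ steps, $\epsilon\le\sigma(x_n)<q^nL\le\epsilon$, a contradiction. □

**Theorem 3.2.** *Let $X$ be uniformly convex, $C$ be bounded and $0<\epsilon\le L$. Let $f,g:C\to Y$ be $D$-convex and $L$-Lipschitz, and put $E=E_f(\epsilon k_0)\cup E_g(\epsilon k_0)$. Then*
$$\sup_C|f-g|\le K\Big(\sup_E|f-g|+\operatorname{diam}C\cdot\sup_{C\times\Lambda}|h_f-h_g|\Big),$$
*where $K$ depends only on $X$ and $L/\epsilon$.*

**Proof.** Both maps are admissible, so $E\ne\emptyset$. Put $\beta=\sup|h_f-h_g|$. If $\beta>\delta\epsilon/4$, the estimate follows from
$$\sup_C|w|\le\sup_E|w|+2L\operatorname{diam}C.$$

Otherwise put $b=8\beta L\operatorname{diam}C/(\epsilon\theta)$, and let $n\ge1$ be the least integer with $q^nL\le\epsilon$. In Lemma 3.2 we always have $\Omega\le L\operatorname{diam}C$. Starting from any $x_0\in C$, apply that lemma repeatedly until $\sigma(x_j)<\epsilon$ or $|w(x_j)|\le b$. As in the preceding proof, this happens for some $j\le n$. In the first case $x_j\in E$. In both cases
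$$|w(x_0)|\le(4/\theta)^n\max\{\sup_E|w|,\ b\}.\qquad\square$$

For polyhedral problems, values on the weakly efficient set suffice.

**Corollary 3.1.** *Let $X$ be finite-dimensional and strictly convex, $C$ be a polyhedron, $Y=\mathbb R^m$ and $D=\mathbb R^m_+$. Let $f,g$ be admissible, and let each component of $f$ be a maximum of finitely many affine functions. If $f,g$ have the same Ekeland points and agree on $W_f$, then $f=g$.*

**Proof.** The set $R_f(x)$ depends only on which constraints and affine pieces are active at $x$. So $\sigma_f$ takes finitely many values, and $E_f(\epsilon k_0)=W_f$ for small $\epsilon$. The space $X$ is uniformly convex, and Theorem 3.1 applies. □

In the following examples $Y=\mathbb R^2$, $D=\mathbb R^2_+$ and $k_0=(1,1)$.

**Example 3.1.** *There is no one-sided version of Theorem 3.1.* On the Euclidean plane put
$$f(t,z)=(4|t|+5z,\ 4|t|-5z),\qquad g(t,z)=(5|t|+5z,\ |t|-5z).$$
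For small $\epsilon$, both $E_f(\epsilon k_0)$ and $E_g(\epsilon k_0)$ are the line $t=0$, on which $f=g$.

If $k\in\Delta_g(t,z)$, then $t\ne0$ and $k_1+k_2\le6$. The vector
$$v=-\Big(\operatorname{sgn}(t)\frac{k_1+k_2}8,\ \frac{k_1-k_2}{10}\Big)$$
satisfies $\|v\|^2\le9/16+9/25<1$ and $(v,k)\in R_f(t,z)$. Thus $E_f(k)\subset E_g(k)$ for every $k\in\operatorname{int}D$. For scalar functions, such an inclusion together with equality on an Ekeland set of $g$ gives $g\le f$. Here $g_1>f_1$ whenever $t\ne0$.

**Example 3.2.** *Convexity cannot be omitted.* On $\mathbb R$ put $f(x)=g(x)=(-2x,2x)$ for $x\le0$, and
$$f(x)=(3x,-x),\qquad g(x)=(8x,-4x),\qquad x\ge0.$$
Summing the components shows that $\Delta_f(x)=\Delta_g(x)=\emptyset$ for $x\le0$.

Let $x>0$. The quotients $(f(x)-f(x'))/|x-x'|$ lie outside $D$ when $x'\ge0$. For $x'<0$ they fill the open segment from $(-2,2)$ to $(3,-1)$. For $g$, the second endpoint is $(8,-4)$. All three points lie on the line $3k_1+5k_2=4$. Hence
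$$\Delta_f(x)=\Delta_g(x)=\{k\in\operatorname{int}D:\ 3k_1+5k_2\le4\}.$$
So $f$ and $g$ have the same Ekeland points and agree on $E_f(k_0/4)=(-\infty,0]$.

**Example 3.3.** *Finitely many directions do not suffice.* Let $f_a(x)=(|x|,a|x|)$ on $\mathbb R$, and let $k\in\operatorname{int}D$. For $a\ge k_2/k_1$, the set $E_{f_a}(tk)$ equals $\{0\}$ if $0<tk_1\le1$ and equals $\mathbb R$ if $tk_1>1$. Thus the positive multiples of finitely many directions cannot distinguish between large values of $a$.

## 4. A characterization of spaces with smooth dual

Recall that $X^*$ is *smooth* if its norm is Gâteaux differentiable at every nonzero point. Below, $C^1$ means continuously Fréchet differentiable. For an admissible $C^1$ map on $X$ we have $s_f(x,\lambda)=\|\lambda\circ f'(x)\|$.

**Theorem 4.1.** *For a Banach space $X$, the following are equivalent:*

*(i) $X^*$ is smooth.*

*(ii) For every finite-dimensional $Y$, with $D$ and $k_0$ as in Section 2, two admissible $C^1$ maps $f,g:X\to Y$ coincide whenever they have the same Ekeland points and agree on $E_f(\epsilon k_0)$ for some $\epsilon>0$.*

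*(iii) The assertion in (ii) holds for $Y=\mathbb R^2$, $D=\mathbb R^2_+$ and $k_0=(1,1)$.*

**Proof.** For a $C^1$ map $f$, put $Q_f(x)=\operatorname{cl}f'(x)(B_X)$. This is a symmetric compact convex set with support function $\lambda\mapsto\|\lambda\circ f'(x)\|$. It depends continuously on $x$ in the Hausdorff metric.

(i) ⇒ (ii). Suppose that $M\ne\emptyset$, and take $\bar x$ from Lemma 2.4. By Lemma 2.1(iii), $\sigma_f(x)=\min_{\lambda\in\Lambda}\|\lambda\circ f'(x)\|$ is continuous. Since $\sigma_f\ge\epsilon$ on $M$, also $\sigma_f(\bar x)\ge\epsilon$. Lemma 2.4(c) now gives $f'(\bar x)=g'(\bar x)$.

Let $\lambda^*\in\Lambda$ attain the above minimum at $\bar x$. As $\lambda^*\circ f'(\bar x)\ne0$, the support function of $Q_f(\bar x)$ is differentiable at $\lambda^*$. Its derivative $k^*$ is the unique maximizer of $\lambda^*$ on $Q_f(\bar x)$. Minimality of $\lambda^*$ gives $\mu(k^*)\ge\lambda^*(k^*)\ge\epsilon$ for all $\mu\in\Lambda$. Hence $k^*\ge\epsilon k_0$.

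By compactness and uniqueness, the maximizers of $\lambda$ on $Q_f(x)$ and on $Q_g(x)$ tend to $k^*$ as $(x,\lambda)\to(\bar x,\lambda^*)$. So there are open neighbourhoods $O$ of $\bar x$ and $V$ of $\lambda^*$ in $\Lambda$ such that these maximizers lie in $\frac\epsilon2k_0+\operatorname{int}D$ for all $(x,\lambda)\in O\times V$.

For such $(x,\lambda)$ and any $\alpha>0$, we can therefore find $v\in B_X$ and a small $r>0$ for which $k=(f(x)-f(x+rv))/r$ satisfies
$$k\ge\tfrac\epsilon2k_0,\qquad\lambda(k)>s_f(x,\lambda)-\alpha.$$
It follows that $h_f(x,\lambda)=s_f(x,\lambda)$. It also follows that $x'=x+rv$ satisfies
$$x'\ne x,\qquad x'\preceq_fx,\qquad\lambda f(x)-\lambda f(x')\ge(s_f(x,\lambda)-\alpha)\|x-x'\|.\tag{4.1}$$
The same statements hold for $g$. In particular, $s_f=s_g$ on $O\times V$.

By Lemma 2.4(b), there is $x_0\in M$ with $P(x_0)\subset O$. Choose $\lambda\in V$ with $\lambda w(x_0)\ne0$. Exchanging $f$ and $g$ if necessary, assume that $\lambda w(x_0)>0$. Apply Lemma 2.3 with $\chi=0$, taking $\kappa$ so small that its conclusion (a) gives $\lambda w(x_1)>0$. Then $x_1\in P(x_0)\subset O$. Now (4.1) at $x_1$, with $\alpha=\kappa\epsilon/2$, contradicts Lemma 2.3(b).

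(ii) ⇒ (iii) is clear.

(iii) ⇒ (i). Suppose that $X^*$ is not smooth. There are a unit vector $p_1\in X^*$ and distinct $z_+,z_-\in B_{X^{**}}$ with $z_\pm(p_1)=1$. The functionals $z_\pm$ are linearly independent, so there is $p_2\in X^*$ with $z_\pm(p_2)=\pm2$.

Put $N(t)=\sqrt{1+t^2}$. Let $\psi$ be a smooth function supported in $[1,2]$ with $|\psi'|\le1$ and $|\psi''|\le N''$. Writing $t=p_1(x)$, define
$$f_\psi(x)=\big(N(t)+\psi(t)+p_2(x),\ N(t)-\psi(t)-p_2(x)\big).$$
This map is $C^1$ and admissible. We claim that
$$\Delta_{f_\psi}(x)=\{k\in\operatorname{int}D:\ k_1+k_2<2|N'(t)|\}.\tag{4.2}$$

The sum of the components is $2N(p_1(x))$. Since $\|p_1\|=1$ and $N$ is strictly convex, the left side of (4.2) is contained in the right side.

Conversely, by Goldstine's theorem, $Q_{f_\psi}(x)$ contains the two points
$$\big(N'(t)+\psi'(t)\pm2,\ N'(t)-\psi'(t)\mp2\big).$$
As $|N'|+|\psi'|\le2$, convexity and symmetry show that it contains every $y\in D$ with $y_1+y_2=2|N'(t)|$. So for each $k$ on the right side of (4.2), there is $v\in B_X$ with $-f_\psi'(x)v-k\in\operatorname{int}D$. Then $(v,k)\in R_{f_\psi}(x)$, and (4.2) follows.

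Thus all the maps $f_\psi$ have identical Ekeland sets. They agree on
$$E_{f_\psi}(k_0/2)=\{x:\ |p_1(x)|\le1/\sqrt3\}.$$
Taking $\psi=0$ and some $\psi\ne0$ contradicts (iii). □

In finite dimensions, smoothness of $X^*$, strict convexity of $X$ and uniform convexity of $X$ are equivalent. Theorems 3.1 and 4.1 therefore give the following.

**Corollary 4.1.** *Let $X$ be finite-dimensional. The implication in Theorem 3.1 holds for all $C,Y,D,k_0$ and all admissible $f,g$ if and only if $X$ is strictly convex.*

## 5. Determination without prescribed values

We shall use the following scalar theorem, proved in [13] for Hilbert spaces and in [17] for Banach spaces.

**Lemma 5.1.** *Two continuous convex real functions on a Banach space, both bounded below and having the same slope at every point, differ by a constant.*

Consider this condition on $X$:

**(An)** For all $p,p'\in X^*$ with $0\notin[p,p']$, the function $t\mapsto\|(1-t)p+tp'\|$ is real analytic on $(0,1)$.

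Every Hilbert space is uniformly convex and satisfies (An). The same is true of $L_p$ when the conjugate exponent is an even integer.

**Theorem 5.1.** *Let $X$ be uniformly convex and satisfy (An). Let $f,g:X\to Y$ be continuous, $D$-convex and $D$-bounded, with the same Ekeland points. Suppose that*

*(i) for some $\epsilon>0$, both maps are $C^1$ on an open set $O\supset E_f(\epsilon k_0)$;*

*(ii) $W_f$ has empty interior.*

*Then $g-f$ is constant.*

**Proof.** Write $\sigma=\sigma_f=\sigma_g$ and $h=h_f=h_g$. Fix $x\in O\setminus W_f$ and $\mu\in\Lambda$. Let $L$ be a common Lipschitz constant near $x$. Choose $\lambda^*$ with $h(x,\lambda^*)=\sigma(x)$, and put $\lambda_t=(1-t)\lambda^*+t\mu$. Then $h(x,\lambda_t)\le\sigma(x)+tL$. Lemma 3.1(a), with $\sigma(x)$ in place of $\epsilon$, gives
$$\|\lambda_t\circ f'(x)\|=\|\lambda_t\circ g'(x)\|$$
for small $t>0$. Both sides are at least $\sigma(x)>0$ on $[0,1]$. By (An) and continuity, they are equal at $t=1$.

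Thus $s_f=s_g$ on $(O\setminus W_f)\times\Lambda$. By (i) and (ii), this equality extends to $O\times\Lambda$. Outside $O$ both slopes are at least $\epsilon$. Hence
$$\min\{s_f,\epsilon\}=\min\{s_g,\epsilon\}\quad\text{on }X\times\Lambda.\tag{5.1}$$

Let $u$ be a continuous convex function, bounded below, with slope $s$. Its envelope
$$u^\epsilon(x)=\inf_{z\in X}\big(u(z)+\epsilon\|x-z\|\big)$$
is convex, $\epsilon$-Lipschitz and bounded below. We check that its slope is $\min\{s,\epsilon\}$.

If $s(x)\le\epsilon$, then $u(x)-s(x)\|\cdot-x\|\le u^\epsilon\le u$. So $u^\epsilon(x)=u(x)$, and the slope of $u^\epsilon$ at $x$ is $s(x)$.

If $s(x)>\epsilon$, then $u^\epsilon(x)<u(x)$. By continuity, a minimizing sequence $(z_n)$ for the infimum eventually stays at a positive distance from $x$. Since $u^\epsilon(x)-u^\epsilon(z_n)\ge\epsilon\|x-z_n\|-o(1)$, the slope is $\epsilon$.

By (5.1), Lemma 5.1 applies to $(\mu f)^\epsilon$ and $(\mu g)^\epsilon$. So for every $\mu\in\Lambda$ there is a number $c(\mu)$ such that
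$$\mu w(x)=c(\mu)\quad\text{whenever }s_f(x,\mu)<\epsilon.\tag{5.2}$$

For each $x$ with $\sigma(x)<\epsilon$, put $\Lambda_x=\{\mu\in\Lambda:\ s_f(x,\mu)<\epsilon\}$. This set is nonempty and relatively norm-open. These sets cover $\Lambda$, by the scalar EVP applied to each $\mu f$. If $\Lambda_x\cap\Lambda_{x'}\ne\emptyset$, the intersection separates the points of $Y$, so (5.2) gives $w(x)=w(x')$.

The rule $\mu\mapsto w(x)$, for $\mu\in\Lambda_x$, therefore defines a locally constant map on the connected set $\Lambda$. Consequently $w$ has a constant value $y$ on $\{\sigma<\epsilon\}$. This set contains $E_f(\frac\epsilon2k_0)$. Theorem 3.1, applied to $f+y$ and $g$, completes the proof. □

**Corollary 5.1.** *Let $X$ be a Hilbert space, $m\le\dim X$ and $D=\mathbb R^m_+$. Let $f,g:X\to\mathbb R^m$ be $C^1$. Suppose that the components of $f$ are strongly convex, and that those of $g$ are convex and bounded below. If $f$ and $g$ have the same Ekeland points, then $g-f$ is constant.*

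**Proof.** By Lemma 2.1(iii), $W_f$ consists of the minimizers $x_\lambda$ of the functions $\lambda f$, $\lambda\in\Lambda$. Let $a>0$ be a common modulus of strong convexity for these functions. Then
$$a\|x_\mu-x_\lambda\|\le\|(\mu-\lambda)\circ f'(x_\lambda)\|.$$
So $\lambda\mapsto x_\lambda$ is continuous and $W_f$ is compact. Since $f'$ is bounded on $W_f$, the same inequality shows that this map is Lipschitz. A Lipschitz image of an $(m-1)$-dimensional simplex has empty interior in $X$. Theorem 5.1 applies. □

**Remark 5.1.** Condition (ii) of Theorem 5.1 cannot be omitted. On $\mathbb R$, take $f(x)=((x-1)^2,(x+1)^2)$ and $g=f+(\psi,0)$, where $\psi\ne0$ is supported in $(-1/2,1/2)$ and is small in $C^2$. Both maps have convex components and weakly efficient set $[-1,1]$. They have the same germ at every other point, so all their Ekeland sets coincide.

## 6. Set-valued maps

Let $F$ assign a nonempty compact convex subset of $Y$ to each point of $C$. We call $F$ *$D$-convex* if
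$$(1-t)F(x)+tF(x')\subset F((1-t)x+tx')+D$$
for all $x,x'\in C$ and $0\le t\le1$. For nonempty compact convex sets $H,H'\subset Y$, let $E_F(H,H')$ consist of those $x\in C$ for which
$$F(x)+\|x-x'\|H'\not\subset F(x')+\|x-x'\|H+D\quad\text{for all }x'\in C\setminus\{x\}.$$
With $H'=\{0\}$, this is the minimality conclusion of the set-valued EVPs in [12, 14]. For determination, perturbations on both sides are needed.

**Theorem 6.1.** *Let $X$ be uniformly convex. Let $F,G$ be $D$-convex, $D$-bounded maps on $C$ with nonempty compact convex values, locally Lipschitz in the Hausdorff metric. Suppose that*

*(i) $E_F(H,H')=E_G(H,H')$ for all nonempty polytopes $H,H'$ with $H\subset H'+\operatorname{int}D$;*

*(ii) for some $\epsilon>0$, $F(x)+D=G(x)+D$ for all $x\in E_F(\{\epsilon k_0\},\{0\})$.*

*Then $F(x)+D=G(x)+D$ for all $x\in C$.*

**Proof.** We use Hörmander's embedding [11]. For a nonempty compact convex set $A$, put $\hat A(\lambda)=\min\lambda(A)$. Then $\hat A$ belongs to the Banach space $Z$ of weak$^*$ continuous real functions on $\Lambda$. Order $Z$ pointwise, with the constant $1$ as interior point of its cone. The map $A\mapsto\hat A$ is additive and positively homogeneous. By separation,
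$$A\subset A'+D\quad\Longleftrightarrow\quad\hat A'\le\hat A.$$
Hence $f(x)=\widehat{F(x)}$ and $g(x)=\widehat{G(x)}$ are admissible maps into $Z$. The function $\hat H-\hat H'$ is strictly positive exactly when $H\subset H'+\operatorname{int}D$. In that case $E_F(H,H')=E_f(\hat H-\hat H')$.

The functions $\hat H$ of polytopes are closed under sums, nonnegative multiples and finite minima. Their differences therefore form a vector lattice. This lattice contains the constants and separates the points of $\Lambda$, so it is dense in $Z$ by the Stone–Weierstrass theorem. Thus $f,g$ have the same Ekeland points. Theorem 3.1 gives $f=g$. □

**Example 6.1.** *One-sided perturbations do not suffice.* Let $C=[0,1]$, $Y=\mathbb R^2$, $D=\mathbb R^2_+$ and $k_0=(1,1)$. Identify $\Lambda$ with $[0,1]$. Let $a\ge1$ be a smooth function on $\Lambda$ which equals $1$ outside $(1/3,2/3)$. Choose a smooth concave function $b$ such that $b+a$ is concave.

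A smooth concave function is the minimum of its tangents. So there are compact convex sets $A_0,A_1$ with $\hat A_0=b$ and $\hat A_1=b+a$. Put $F_a(x)=(1-x)A_0+xA_1$, so that $\widehat{F_a(x)}=b+xa$.

Let $H\subset D$ be nonempty, compact and convex. Then $E_{F_a}(H,\{0\})$ equals $\{0\}$ if $\hat H\le a$, and equals $C$ otherwise. Since $\hat H$ is concave and nonnegative, $\hat H(1/3)\le1$ implies $\hat H\le2$ on $[1/3,2/3]$. Hence $\hat H\le a$ iff $\hat H\le\min\{a,2\}$.

Now take two such functions $a\ne a'$ with $\min\{a,2\}=\min\{a',2\}$, and use the same $b$ and $A_0$ for both. The maps $F_a$ and $F_{a'}$ have the same sets $E(H,\{0\})$ for all these $H$. They agree on $E(\{k_0\},\{0\})=\{0\}$, but $F_a(1)+D\ne F_{a'}(1)+D$.

**Remark 6.1.** Two questions are not settled here. We do not know whether, for compact $C$, condition (ii) of Theorem 3.1 can always be weakened to equality on $W_f$. We also do not know whether Theorem 3.1 holds for nonsmooth maps on every infinite-dimensional space with smooth dual.
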